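# Asymptotic normality of the least squares estimator for the flattened generalised logistic distribution: an elementary proof

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short proof that the least squares estimator of Redivo, Viroli and Farcomeni for the flattened generalised logistic distribution is asymptotically normal when standardised by its exact covariance matrix. The result holds for IID samples from any non-degenerate member of the family. The estimator is compared, one order statistic at a time, with a sum of IID vectors, and the errors are added by the triangle inequality. The argument rests on the Beta law of a single uniform order statistic and the classical central limit theorem, and uses no limit theory for linear combinations of order statistics. It also closes a gap in the original proof, which relies on a theorem for bounded weights.

**Keywords** Quantile function · Order statistics · L-statistics · Central limit theorem

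## 1 Introduction

A quantile function that is linear in its parameters can be fitted by regressing the ordered sample on its expectation, a method known as distributional least squares (Gilchrist 2000). Redivo et al. (2023) developed this method for the flattened generalised logistic distribution (*fgld*) of Chakrabarty and Sharma (2021). Their main result, Theorem 1, states that the estimator is asymptotically normal, with its exact mean and covariance matrix. Their two-sample test and variable selection procedure are built on it.

The estimator is a linear combination of order statistics, or L-statistic, and many limit theorems are available for this class. For bounded and piecewise smooth weights, Moore (1968) gave a short elementary proof. Chen and Shao (2007) obtained error bounds for Lipschitz weights, and Kaji (2019) allowed bounded random weights. Redivo et al. (2023) also appeal to a theorem for bounded weights. However, the weights of their estimator grow at least logarithmically at the extreme ranks, as shown in Sect. 2.4.

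Unbounded weights have been treated with heavier tools. Chernoff et al. (1967) used the representation of order statistics by independent exponential variables, Stigler (1969) used Hájek's projection, and Shorack (1972) used empirical processes; see also Helmers and Ruymgaart (1988). Other results on linear quantile models concern different estimators. Peng et al. (2023) prove normality when a fixed number of sample quantiles is used, while Alvarez and Orestes (2026) study an L-moment estimator through strong approximations.

In this work we prove the theorem of Redivo et al. (2023) directly, for every non-degenerate *fgld*. On the logit scale the basis functions of the model are Lipschitz. Each weighted order statistic therefore differs from a fixed function of that order statistic, apart from a constant, by a term that is quadratic in its fluctuation. These terms add up to $O(\log n)$ even if no cancellation occurs, which is negligible against $\sqrt n$. Hence the dependence among order statistics never has to be examined.

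Several ingredients are classical. Plackett (1958) expanded symmetric sums about the expected order statistics to relate likelihood equations to linear estimators. Chernoff et al. (1967) expanded each order statistic on an exponential scale. These are the closest precedents we know. The approximating function is the usual influence function of an L-statistic (Serfling 1980, Chap. 8), and approximation in mean square, which also controls the variance, is as in Stigler (1969). The cumulants of logistic order statistics go back to Plackett (1958) and Birnbaum and Dudman (1963). Our contribution is to combine these ideas so that a single moment bound gives the whole theorem.

Section 2 describes the setting, states the results and compares the argument with earlier ones. Section 3 derives the tests, and Sect. 4 comments on the scope of the method. All proofs are written out in the Appendix.

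## 2 Linear quantile functions

Write $|\cdot|$ for the Euclidean norm, $V[\cdot]$ for a covariance matrix, and $\|\mathbf Y\|=(E|\mathbf Y|^2)^{1/2}$ for a random vector $\mathbf Y$. Consider

$$Q(u;\boldsymbol\theta)=\mathbf h(u)^\top\boldsymbol\theta,\qquad 0<u<1,$$

where $\mathbf h:(0,1)\to\mathbb R^p$ is continuously differentiable and has linearly independent components. We use two conditions, which are verified for the *fgld* in Sect. 2.2.

**(A1)** There is a constant $K$ such that $u(1-u)\,|\mathbf h'(u)|\le K$ for all $u$.

**(A2)** The quantile density $q(u;\boldsymbol\theta)=\mathbf h'(u)^\top\boldsymbol\theta$ is positive for almost every $u$.

Condition (A1) says exactly that the function

$$\mathbf H(t)=\mathbf h\!\left(\frac{e^t}{1+e^t}\right),\qquad t\in\mathbb R,$$

satisfies $|\mathbf H'(t)|\le K$.

### 2.1 Least squares estimation

An IID sample from $Q$ can be represented as $X_j=Q(U_j;\boldsymbol\theta)$, with $U_1,\dots,U_n$ independent and uniform on $(0,1)$. The variables $L_j=\log\{U_j/(1-U_j)\}$ are then IID standard logistic. Both transformations preserve order, so

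$$X_{(i)}=\mathbf H(L_{(i)})^\top\boldsymbol\theta. \tag{1}$$

Since $\mathbf H$ grows at most linearly, these variables have moments of every order.

Let $\mathbf b_i=E[\mathbf H(L_{(i)})]$, and let $\mathbf B$ be the $n\times p$ matrix with rows $\mathbf b_i^\top$. By (1), the ordered sample $\mathbf X_{(\cdot)}$ has mean $\mathbf B\boldsymbol\theta$. When $\mathbf B^\top\mathbf B$ is invertible, the estimator of Redivo et al. (2023) is

$$\hat{\boldsymbol\theta}=(\mathbf B^\top\mathbf B)^{-1}\mathbf B^\top\mathbf X_{(\cdot)}. \tag{2}$$

It has mean $\boldsymbol\theta$ and covariance matrix

$$\boldsymbol\Gamma_n=(\mathbf B^\top\mathbf B)^{-1}\mathbf B^\top\boldsymbol\Sigma\,\mathbf B(\mathbf B^\top\mathbf B)^{-1},\qquad \boldsymbol\Sigma=V[\mathbf X_{(\cdot)}]. \tag{3}$$

The proof needs no formula for the entries of $\mathbf B$ or $\boldsymbol\Sigma$.

### 2.2 The flattened generalised logistic distribution

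The *fgld* has quantile function

$$Q(u;\boldsymbol\theta)=\theta_0+\theta_1u+\theta_2\log u-\theta_3\log(1-u),$$

so that $p=4$ and $\mathbf h(u)=(1,\,u,\,\log u,\,-\log(1-u))^\top$. The vector

$$u(1-u)\,\mathbf h'(u)=\big(0,\;u(1-u),\;1-u,\;u\big)^\top$$

has norm $1-u(1-u)$, and (A1) holds with $K=1$.

Moreover,

$$u(1-u)\,q(u;\boldsymbol\theta)=\theta_1u(1-u)+\theta_2(1-u)+\theta_3u$$

is the zero polynomial only if $\theta_1=\theta_2=\theta_3=0$. This shows that the components of $\mathbf h$ are linearly independent. It also shows that $q$ has at most two zeros unless $Q$ is constant.

Thus (A2) holds for every *non-degenerate fgld*, that is, whenever $Q$ is non-decreasing and non-constant. Boundary cases such as the uniform and exponential distributions are included. If $Q$ is constant, then $\hat{\boldsymbol\theta}=\boldsymbol\theta$ and $\boldsymbol\Gamma_n=\mathbf 0$, and there is nothing to prove.

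### 2.3 Asymptotic results

We begin with the only estimate on order statistics that is needed. Put

$$m_i=E[L_{(i)}],\qquad D_i=|L_{(i)}-m_i|,\qquad d_i=(E[D_i^4])^{1/2}.$$

**Lemma 1** *For every $n\ge1$, $\ \sum_{i=1}^n d_i\le 12(1+\log n)$.*

Now define

$$\mathbf M=E[\mathbf H(L_1)\mathbf H(L_1)^\top],\qquad \mathbf M_n=\frac1n\mathbf B^\top\mathbf B,\qquad \mathbf G(t)=\int_0^t\mathbf H(s)\,\{\mathbf H'(s)^\top\boldsymbol\theta\}\,ds.$$

Under (A1) the function $\mathbf G$ grows at most quadratically, so $\mathbf W=V[\mathbf G(L_1)]$ is finite. Lemma 1 controls both factors of the estimator (2).

**Lemma 2** *Assume (A1). Let $\boldsymbol\theta\in\mathbb R^p$ be arbitrary, with $X_{(i)}$ defined by (1).*

*(i) The matrix $\mathbf M-\mathbf M_n$ is positive semidefinite, with trace at most $12K^2(1+\log n)/n$.*

*(ii) With $\mathbf S_n=\sum_{j=1}^n\{\mathbf G(L_j)-E[\mathbf G(L_j)]\}$, we have*

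$$\mathbf B^\top(\mathbf X_{(\cdot)}-\mathbf B\boldsymbol\theta)=\mathbf S_n+\mathbf R_n,\qquad \|\mathbf R_n\|\le24K^2|\boldsymbol\theta|(1+\log n).$$

Part (i) is a quantitative statement of the kind studied by Hoeffding (1953). Part (ii) reduces the problem to a sum of IID vectors.

**Theorem 1** *Let the sample be IID from a non-degenerate* fgld *or, more generally, from a linear quantile function satisfying (A1) and (A2). Then $\mathbf M$ and $\boldsymbol\Omega=\mathbf M^{-1}\mathbf W\mathbf M^{-1}$ are positive definite, and so are $\mathbf B^\top\mathbf B$ and $\boldsymbol\Gamma_n$ for all large $n$. As $n\to\infty$,*

$$\sqrt n\,(\hat{\boldsymbol\theta}-\boldsymbol\theta)\xrightarrow{d}N_p(\mathbf 0,\boldsymbol\Omega),\qquad n\boldsymbol\Gamma_n\to\boldsymbol\Omega, \tag{4}$$

*and*

$$\boldsymbol\Gamma_n^{-1/2}(\hat{\boldsymbol\theta}-\boldsymbol\theta)\xrightarrow{d}N_p(\mathbf 0,\mathbf I_p). \tag{5}$$

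Redivo et al. (2023) write their theorem as $\hat{\boldsymbol\theta}\xrightarrow{d}N_p(\boldsymbol\theta,\boldsymbol\Gamma)$, with $\boldsymbol\Gamma$ the matrix (3). Since that matrix depends on $n$, (5) is the precise form of their statement.

### 2.4 Comparison with earlier proofs

The original proof writes $\hat{\boldsymbol\theta}=\sum_i\mathbf c_{in}X_{(i)}$ and argues, by block inversion of $\mathbf B^\top\mathbf B$, that the $\mathbf c_{in}$ are bounded. It then invokes Theorem 11.4 of David and Nagaraja (2004) for weights $\mathbf c_{in}=J(i/n)/n$ with $J$ bounded and continuous. That hypothesis requires $n\mathbf c_{in}$ to be bounded, which is false for the *fgld*. Indeed, $n\mathbf c_{1n}=\mathbf M_n^{-1}\mathbf b_1$, and the third entry of $\mathbf b_1$ is $E[\log U_{(1)}]=-\sum_{k=1}^n1/k$. By Lemma 2(i),

$$|n\mathbf c_{1n}|\ge\frac{\log n}{\lambda_{\max}(\mathbf M)}\to\infty,$$

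where $\lambda_{\max}$ denotes the largest eigenvalue.

One could try to repair the argument with a general theorem for unbounded weights. The main difficulty would then lie in the proof of that theorem. One would also have to check its conditions for the triangular array $\mathbf b_i$, control $\mathbf B^\top\mathbf B$, and match the resulting normalisation with (3).

The proof given here handles the weights, the design matrix and the exact covariance with the one bound of Lemma 1. It uses no joint law of order statistics, projection, empirical process or triangular-array limit theorem. The extreme ranks need no separate treatment, and no lemma of Redivo et al. (2023) is used.

## 3 Application to testing

By (5), $(\hat{\boldsymbol\theta}-\boldsymbol\theta)^\top\boldsymbol\Gamma_n^{-1}(\hat{\boldsymbol\theta}-\boldsymbol\theta)\xrightarrow{d}\chi^2_p$, which gives a test of a specified parameter value.

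For variable selection, Redivo et al. (2023) test whether two samples have the same parameter. The common value is unknown, so the covariance has to be estimated. For any $\boldsymbol\eta\in\mathbb R^p$, let $\boldsymbol\Gamma_n(\boldsymbol\eta)$ be the matrix obtained from (1) and (3) with $\boldsymbol\eta$ in place of $\boldsymbol\theta$. Its entries are quadratic forms in $\boldsymbol\eta$.

**Theorem 2** *Let $\hat{\boldsymbol\theta}_1$ and $\hat{\boldsymbol\theta}_2$ be computed from independent IID samples of sizes $n_1$ and $n_2$, drawn from the same linear quantile function satisfying (A1) and (A2). As $n_1,n_2\to\infty$,*

$$(\hat{\boldsymbol\theta}_1-\hat{\boldsymbol\theta}_2)^\top\big\{\boldsymbol\Gamma_{n_1}(\hat{\boldsymbol\theta}_1)+\boldsymbol\Gamma_{n_2}(\hat{\boldsymbol\theta}_2)\big\}^{-1}(\hat{\boldsymbol\theta}_1-\hat{\boldsymbol\theta}_2)\xrightarrow{d}\chi^2_p,$$

*where the inverse exists with probability tending to one.*

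## 4 Concluding remarks

For every non-degenerate *fgld*, asymptotic normality of the least squares estimator follows from the classical central limit theorem and a fourth-moment bound for single logistic order statistics. The non-degenerate *linear* and *quad* models of Redivo et al. (2023) are covered too, because their basis functions are polynomials.

The brevity of the argument depends on (A1), which forces the tails to be at most exponential. Models with power tails, such as the Pareto, fall outside its scope, and the proof does not replace the general theory of L-statistics.

## Appendix

### Proof of Lemma 1

Let $j=n+1-i$. Since $U_{(i)}$ has the $\mathrm{Beta}(i,j)$ distribution,

$$E[e^{tL_{(i)}}]=E\big[U_{(i)}^t(1-U_{(i)})^{-t}\big]=\frac{\Gamma(i+t)\,\Gamma(j-t)}{\Gamma(i)\,\Gamma(j)},\qquad |t|<1.$$

From the series $(\log\Gamma)''(x)=\sum_{k\ge0}(x+k)^{-2}$, the second and fourth cumulants of $L_{(i)}$ are

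$$\kappa_2=\sum_{k\ge i}\frac1{k^2}+\sum_{k\ge j}\frac1{k^2}\le\frac2i+\frac2j,\qquad \kappa_4=6\sum_{k\ge i}\frac1{k^4}+6\sum_{k\ge j}\frac1{k^4}\le6\kappa_2^2.$$

Hence $d_i^2=\kappa_4+3\kappa_2^2\le9\kappa_2^2$, and

$$\sum_{i=1}^nd_i\le\sum_{i=1}^n\Big(\frac6i+\frac6{n+1-i}\Big)\le12(1+\log n).\qquad\square$$

### Proof of Lemma 2

In both parts we use the fact that sorting a sample does not change a sum over it. We also use $(E[D_i])^2\le E[D_i^2]\le d_i$.

(i) We have

$$n\mathbf M=\sum_{i=1}^nE\big[\mathbf H(L_{(i)})\mathbf H(L_{(i)})^\top\big]=\mathbf B^\top\mathbf B+\sum_{i=1}^nV[\mathbf H(L_{(i)})].$$

The $i$-th covariance matrix is positive semidefinite, with trace at most

$$E|\mathbf H(L_{(i)})-\mathbf H(m_i)|^2\le K^2E[D_i^2]\le K^2d_i.$$

The claim follows from Lemma 1.

(ii) Define

$$\mathbf r_i=\int_{m_i}^{L_{(i)}}\{\mathbf b_i-\mathbf H(s)\}\,\{\mathbf H'(s)^\top\boldsymbol\theta\}\,ds.$$

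By (1) and the definition of $\mathbf G$,

$$\mathbf r_i=\mathbf b_iX_{(i)}-\mathbf G(L_{(i)})-\big\{\mathbf b_i\,\mathbf H(m_i)^\top\boldsymbol\theta-\mathbf G(m_i)\big\},$$

and the term in braces is not random. Subtract expectations and sum over $i$. Since $\sum_i\mathbf G(L_{(i)})=\sum_j\mathbf G(L_j)$, we obtain

$$\sum_{i=1}^n(\mathbf r_i-E[\mathbf r_i])=\mathbf B^\top(\mathbf X_{(\cdot)}-\mathbf B\boldsymbol\theta)-\mathbf S_n=\mathbf R_n.$$

For $s$ between $m_i$ and $L_{(i)}$,

$$|\mathbf b_i-\mathbf H(s)|\le E|\mathbf H(L_{(i)})-\mathbf H(m_i)|+|\mathbf H(m_i)-\mathbf H(s)|\le K(E[D_i]+D_i).$$

Also, $|\mathbf H'(s)^\top\boldsymbol\theta|\le K|\boldsymbol\theta|$, and the interval of integration has length $D_i$. Therefore

$$|\mathbf r_i|\le K^2|\boldsymbol\theta|\,\big(D_i\,E[D_i]+D_i^2\big),\qquad\text{so}\qquad\|\mathbf r_i\|\le2K^2|\boldsymbol\theta|\,d_i.$$

Centring does not increase $\|\cdot\|$. The triangle inequality and Lemma 1 thus give

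$$\|\mathbf R_n\|\le\sum_{i=1}^n\|\mathbf r_i\|\le24K^2|\boldsymbol\theta|(1+\log n).\qquad\square$$

### Proof of Theorem 1

The matrix $\mathbf M=\int_0^1\mathbf h(u)\mathbf h(u)^\top du$ is positive definite, because the components of $\mathbf h$ are continuous and linearly independent.

Suppose that $\mathbf a^\top\mathbf W\mathbf a=0$. Since $L_1$ has a positive density on $\mathbb R$, the continuous function $\mathbf a^\top\mathbf G$ is constant. Differentiating gives $\{\mathbf a^\top\mathbf h(u)\}\,q(u;\boldsymbol\theta)=0$ for all $u$. By (A2) and continuity, $\mathbf a^\top\mathbf h\equiv0$, so $\mathbf a=\mathbf 0$. Thus $\mathbf W$ and $\boldsymbol\Omega$ are positive definite.

By Lemma 2(i), $\mathbf M_n\to\mathbf M$. For large $n$ the matrix $\mathbf M_n$ is therefore positive definite, and Lemma 2(ii) gives

$$\sqrt n\,(\hat{\boldsymbol\theta}-\boldsymbol\theta)=\mathbf M_n^{-1}\Big(\frac{\mathbf S_n}{\sqrt n}+\frac{\mathbf R_n}{\sqrt n}\Big),\qquad\Big\|\frac{\mathbf R_n}{\sqrt n}\Big\|\to0. \tag{6}$$

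The central limit theorem for IID vectors gives $\mathbf S_n/\sqrt n\xrightarrow{d}N_p(\mathbf 0,\mathbf W)$. The first limit in (4) follows by Slutsky's lemma.

Since $V[\mathbf S_n/\sqrt n]=\mathbf W$ for every $n$, the Cauchy–Schwarz inequality gives $V[(\mathbf S_n+\mathbf R_n)/\sqrt n]\to\mathbf W$. Taking covariances in (6) then yields $n\boldsymbol\Gamma_n\to\boldsymbol\Omega$. In particular $\boldsymbol\Gamma_n$ is positive definite for large $n$, and

$$\boldsymbol\Gamma_n^{-1/2}(\hat{\boldsymbol\theta}-\boldsymbol\theta)=(n\boldsymbol\Gamma_n)^{-1/2}\sqrt n\,(\hat{\boldsymbol\theta}-\boldsymbol\theta)\xrightarrow{d}N_p(\mathbf 0,\mathbf I_p).\qquad\square$$

### Proof of Theorem 2

The convergence of $n\boldsymbol\Gamma_n$ was obtained without (A2), so $n\boldsymbol\Gamma_n(\boldsymbol\eta)$ converges for every $\boldsymbol\eta\in\mathbb R^p$. Its entries are quadratic forms in $\boldsymbol\eta$, and by polarisation their coefficients converge. Both estimators are consistent by (4). Hence $n_k\boldsymbol\Gamma_{n_k}(\hat{\boldsymbol\theta}_k)\to\boldsymbol\Omega$ in probability for $k=1,2$.

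Put $\nu=n_1n_2/(n_1+n_2)$ and $w=\nu/n_1$, so that $1-w=\nu/n_2$. Then

$$\nu\big\{\boldsymbol\Gamma_{n_1}(\hat{\boldsymbol\theta}_1)+\boldsymbol\Gamma_{n_2}(\hat{\boldsymbol\theta}_2)\big\}\to\boldsymbol\Omega$$

in probability, being a convex combination of two matrices with that limit. Moreover,

$$\sqrt\nu\,(\hat{\boldsymbol\theta}_1-\hat{\boldsymbol\theta}_2)=\sqrt w\,\sqrt{n_1}(\hat{\boldsymbol\theta}_1-\boldsymbol\theta)-\sqrt{1-w}\,\sqrt{n_2}(\hat{\boldsymbol\theta}_2-\boldsymbol\theta).$$

By independence and (4), this tends in distribution to $N_p(\mathbf 0,\boldsymbol\Omega)$ along every subsequence on which $w$ converges. As $w\in[0,1]$, it does so along the whole sequence. Slutsky's lemma and the continuous mapping theorem give the $\chi^2_p$ limit. $\square$
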